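\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\setcitestyle{open={[},authoryear,close={]}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The Doubly Exponential Cost of Exploration\\ in Convolutional Neural Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convolutional neural network (CNN) applies the same function to every patch of an image, so one expects that exploring images costs little more than exploring one patch. We show that this is false for Lipschitz and smooth CNNs. Let the reward be the average over patches of a function of $d$ variables with $s$ bounded derivatives. For a single patch, and for supervised learning at any resolution, $\exp(\cO(d\log d))$ samples give constant accuracy. On high-resolution images, we prove that every bandit algorithm suffers linear regret up to the horizon $T=\exp(\exp(\Omega(d\log d)))$, for every fixed $s$. This holds without noise, for a fixed list of $2T$ images and a one-layer sigmoid CNN, and it is tight up to the constant in the top exponent. For fixed $d\gg s$, the regret exponent is at least $1-(d/s)^{-\Omega(d/s)}$, against $1-\Theta(s/d)$ for one patch. In the opposite regime $s\ge d$, we determine the minimax regret at high resolution to be $\tilde\Theta(T^{(s+2d)/(2s+2d)})$.
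\end{abstract}

\section{Introduction}

In visual recommendation, a learner repeatedly displays one image from a list and observes the response to that image only. The list may be very long, so the learner has to infer the value of images that it has never shown. This is the purpose of a reward model.

\citet{ban} proposed a CNN with a Lipschitz and smooth activation as this model. Their algorithm CNN-UCB comes with a regret bound of order $\bar d\sqrt T+\bar S\sqrt{\bar dT}$ up to logarithms. Here $\bar d$ is an effective dimension of the convolutional neural tangent kernel (CNTK), and $\bar S$ is a norm of the reward. Neither is bounded in terms of the architecture. So the question behind the proposal remains: \emph{if the reward really is a Lipschitz and smooth CNN, how much exploration does convolution save?}

The natural guess is that the learner pays only for one receptive field. Suppose that the reward averages a smooth function over $d$-dimensional patches. Such rewards have at most the metric entropy of functions on one patch, so the guess is correct in supervised learning. It is also correct for bandits with polynomially many arms when the reward has bounded norm for the tangent kernel \citep{kkb}.

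In this paper, we show that without the kernel assumption the guess is wrong by an entire exponential. Our contributions are the following.
\begin{enumerate}
\item We construct $k=\exp(d^{\Omega(d)})$ images and $k$ smooth CNNs such that the $i$-th network has a constant positive value on the $i$-th image and is exactly zero on all the others. The construction encodes low-degree polynomials over a tower of finite fields as textures.
\item We prove that the time needed to reach a small constant average regret at every resolution is $\exp(\exp(\Theta(d\log d)))$. For a fixed receptive field, we obtain a regret exponent that is superexponentially close to one.
\item We show that a polynomial rate holds at every resolution once the smoothness $s$ exceeds $d/2$. For $s\ge d$ we prove matching bounds, which say that pooling exactly doubles the dimension in the regret exponent.
\end{enumerate}

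Section 2 discusses earlier work and Section 3 defines the problem. Section 4 describes the hard instance and our algorithm. The theorems are stated in Section 5 and derived in Section 6 from four lemmas. Section 7 lists what remains open, and the Appendix proves the lemmas.

\section{Related Work}

\textbf{Contextual bandits}.
For Lipschitz or $s$-smooth rewards on $[0,1]^d$, the minimax regret is $\tilde\Theta(T^{(s+d)/(2s+d)})$ \citep{ksu,liu}. Kernel bandits with information gain $\gamma_T$ and polynomially many arms have regret $\tilde{\cO}(\sqrt{T\gamma_T})$ \citep{valko}, and \citet{ma} prove a matching lower bound for general kernels. \citet{whitehouse} give bounds that do not depend on the number of arms.

The closest lower bounds to ours are those of \citet{du} and \citet{lsw}. They hide one good arm among exponentially many by giving the arms nearly orthogonal features and cancelling the small inner products with an arbitrary misspecification. Our model has no misspecification. The cancellation has to be carried out by one smooth function of $d$ variables, and this is the main difficulty.

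\textbf{Neural bandits}.
\citet{zhou} and \citet{ban} analyze wide networks through the tangent kernel. \citet{kk} obtain regret $\tilde{\cO}(T^{1-1/(2d)})$ for inputs in dimension $d$. \citet{kkb} obtain the same rate for networks that average over many $d$-dimensional nodes, independently of the number of nodes. Their kernel has the form of an average-pooled convolutional layer. All these results assume a bounded kernel norm. Without that assumption, \citet{dong} prove lower bounds that are singly exponential in the input dimension. For the benefits of convolution in supervised learning, see \citet{lza} and \citet{mm}.

\textbf{Borrowed ideas}.
Our construction combines polynomial fingerprints \citep{schwartz}, restrictions to axis-parallel lines as in low-degree testing \citep{bfl}, and the removal of bias by a randomized telescoping sum \citep{rhee}. Our algorithm combines the independent levels of \citet{auer}, action centering \citep{greenewald}, Maurey's sampling argument \citep{pisier}, and large ridge penalties \citep{whitehouse}. Chaining and Gaussian widths have been used in bandits by \citet{contal} and \citet{katz}.

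\section{Problem Definition}

\textbf{Notations}.
We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $\|v\|_V^2=\langle v,Vv\rangle$. Logarithms are natural. The symbols $\kappa_s$ and $C_s$ denote positive constants that depend only on $s$, while $C$ may depend on both $s$ and $d$. Their values may change between occurrences.

An image $\bx\in[0,1]^{c\times w\times w}$ has $c$ channels and $p=w^2$ pixels. The receptive field is an $r\times r$ window, with dimension $d=cr^2$. We assume $w\ge4r$. Let $\bx_{[u]}\in[0,1]^d$ be the window whose top-left pixel is $u$, with zero padding. A \emph{patch function} $g$ defines the reward
\[
f_g(\bx)=\frac1p\sum_{u}g(\bx_{[u]}).
\]
Every CNN with stride one, padding at the input, global average pooling and a linear output has this form. We call $f_g$ a \emph{one-layer CNN} if $g$ is a finite sum $\sum_j a_j\sigma(\langle \mathbf w_j,z\rangle+b_j)$. Here $\sigma$ is a fixed infinitely differentiable activation that is not a polynomial, such as sigmoid or softplus. This is the architecture of \citet{ban} with one convolutional layer, biases, and output weights that are equal across pixels.

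\textbf{Condition:} ($s$-smooth) For an integer $s\ge1$, the function $g$ is $s$ times continuously differentiable on $[0,1]^d$, and $|\partial_v^j g|\le1$ for every unit vector $v$ and every $0\le j\le s$.

Let $\cF_s$ be the set of rewards $f_g$ with $s$-smooth $g$. For example, $s=2$ asks that $g$ be bounded and that $g$ and its gradient be Lipschitz.

A reward $f\in\cF_s$ and finite nonempty sets of images $A_1,\dots,A_T$ are fixed in advance. In round $t$ the learner sees $A_t$, plays $\bx_t\in A_t$, and observes $y_t=f(\bx_t)+\xi_t$. The $\xi_t$ are independent $\mathcal N(0,1)$ variables. The regret is
\[
R_T=\mathbb E\sum_{t=1}^T\Big(\max_{\bx\in A_t}f(\bx)-f(\bx_t)\Big).
\]
Let $R_T^*(p)$ be the infimum over learners of the supremum of $R_T$ over rewards and arm sets. The \emph{exploration time} $T^*(\eps)$ is the least $T_0$ such that $R_T^*(p)\le\eps T$ for all $T\ge T_0$ and all $p$.

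\section{Proposed Construction and Algorithm}

\textbf{The hard instance}.
Think of image $l$ as a distribution $\mu_l$ over symbols, each symbol being a patch. Think of reward $i$ as a score $\theta_i$ on symbols. We want the mean score to be one if $i=l$ and exactly zero otherwise. Smoothness forces a trade-off: a family of $N$ symbols can carry arbitrary scores only up to size about $N^{-s/d}$.

A short random fingerprint of $l$ passes this test approximately. We remove its bias with longer and longer symbols that carry smaller and smaller scores.

Fix $n\ge1$ and a power of two $Q\ge4n^4$. Let $K_0\subset K_1\subset\cdots$ be finite fields with $|K_j|=Q_j:=Q^{2^j}$. For $k\le Q^{n^n}$, choose distinct polynomials $F_1,\dots,F_k\in K_0[X_1,\dots,X_n]$ of degree less than $n$ in each variable. Write $F|_{u,y}$ for the polynomial in $X_u$ obtained by setting the other $n-1$ variables to $y$. For $H\in K_{j+1}[X]$, let $Z_j(H)$ and $Z_{j+1}(H)$ be the fractions of $K_j$ and of $K_{j+1}$ on which $H$ vanishes. A symbol is drawn from $\mu_l$, and scored by $\theta_i$, as follows.
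\begin{itemize}
\item With probability $1/2$, draw $y\in K_0^n$ uniformly and emit the \emph{point symbol} $(y,F_l(y))$. The score is
\[
\theta_i(y,a)=2\cdot\one\{F_i(y)=a\}.
\]
\item For each $j\ge0$, with probability $2^{-j-2}$, draw $u\in[n]$ and then $y\in K_{j+1}^{u-1}\times K_j^{n-u}$ uniformly. Emit the \emph{line symbol} $(j,u,y,F_l|_{u,y})$ of level $j$. The score is
\[
\theta_i(j,u,y,h)=2^{j+2}\,n\,\big(Z_{j+1}(H)-Z_j(H)\big),\qquad H=F_i|_{u,y}-h.
\]
\end{itemize}
A line symbol corrects the fingerprint for moving one coordinate into the next field. Its score is always small, because $H$ either vanishes everywhere or has fewer than $n$ roots. It contains only $\cO(n)$ field elements, although each polynomial has $n^n$ coefficients.

\textbf{The algorithm}.
Algorithm \ref{alg} is for the regime $s>d/2$, where the reward is linear in a feature map $\Phi$ into a Hilbert space. It uses nested partitions $\cP_0,\dots,\cP_{L+1}$ of the set of images, where $\cP_0$ has one cell. Every arm is reached from a common root by a chain of links between representatives of cells. Coarse links are few but need many dimensions. Fine links are numerous but lie close to a small subspace. Each kind of link has its own ridge regression. All choices other than $\zeta$ follow a fixed deterministic rule that does not look at the rewards.

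\begin{algorithm}[t]
\caption{Chained elimination}\label{alg}
\begin{algorithmic}[1]
\Require $T$, features $\Phi$, partitions $\cP_0,\dots,\cP_{L+1}$, number of levels $E$
\State For $e\in[E]$ and $0\le j\le L$: $\lambda_j=\log(2T^2E(L+1)|\cP_{j+1}|)$, $V_{e,j}=\lambda_jI$, $S_{e,j}=0$
\For{each $t\in[T]$}
\State $A\gets A_t$
\For{$e=1,\dots,E$}
\State Pick a representative in $A$ for each cell meeting $A$. Let $\pi_j\bx$ represent the $\cP_j$-cell of $\bx$
\State $v_j(\bx)\gets\frac12\big(\Phi(\pi_{j+1}\bx)-\Phi(\pi_j\bx)\big)$ for $\bx\in A$ and $0\le j\le L$
\If{some link $v=v_j(\bx)$ has $\sqrt{\lambda_j}\,\|v\|_{V_{e,j}^{-1}}>2^{-e}$}
\State Draw a fair sign $\zeta$. Play $\pi_{j+1}\bx$ if $\zeta=1$ and $\pi_j\bx$ otherwise
\State $V_{e,j}\gets V_{e,j}+vv^\top$, $S_{e,j}\gets S_{e,j}+\zeta y_tv$, and go to the next round
\EndIf
\State $\hat f(\bx)\gets2\sum_{j=0}^L\langle V_{e,j}^{-1}S_{e,j},v_j(\bx)\rangle$
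\State $A\gets\{\bx\in A:\hat f(\bx)\ge\max_A\hat f-14(L+1)2^{-e}\}$
\EndFor
\State Play any arm of $A$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Theorems}

The first theorem embeds an unstructured $k$-armed bandit into $\cF_s$.

\begin{theorem}\label{thm:needle}
Let $d\ge16s$, $n=\lfloor d/(16s)\rfloor$ and $k\ge2$. There are images $\bx_1,\dots,\bx_k$ with $p$ pixels, one-layer CNNs $f_1,\dots,f_k\in\cF_s$, and a number
\[
\eps\ge\kappa_s\min\Big\{k^{-n^{-n}},\;k^{-s/d}\sqrt{p/\log k}\Big\}
\]
such that $f_i(\bx_l)=\eps\cdot\one\{i=l\}$ for all $i,l\in[k]$.
\end{theorem}

This leads to our main result.

\begin{theorem}\label{thm:main}
Let $d\ge16s$ and $n=\lfloor d/(16s)\rfloor$.

(1) For all $T$ and $p$,
\[
R_T^*(p)\ge\kappa_s\min\Big\{T^{1-n^{-n}},\;T^{1-s/d}\sqrt{p/\log(2T)}\Big\}.
\]
This holds even if there is no noise, the same $2T$ images are offered in every round, and the reward is a one-layer CNN.

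(2) For fixed $s$ and every sufficiently small fixed $\eps>0$, as $d\to\infty$,
\[
\Big(\frac1{16s}-o(1)\Big)d\log d\;\le\;\log\log T^*(\eps)\;\le\;\Big(\frac12+o(1)\Big)d\log d .
\]
\end{theorem}

In particular, the regret is at least a constant multiple of $T$ whenever $T\le2^{n^n}$ and $p\ge T^{2s/d}\log(2T)$. Thus a receptive field of dimension $\cO(\log\log T)$ already forces linear regret. At lower resolution, the bound grows like $\sqrt p$, although the metric entropy of $\cF_s$ is bounded independently of $p$.

The last theorem shows that enough smoothness removes this obstruction.

\begin{theorem}\label{thm:smooth}
Let $s>d/2$ and $s'=\min\{s,2s-d\}$. With the inputs specified in Section 6, Algorithm \ref{alg} satisfies, for all $p$, all arm sets and all $T\ge2$,
\[
R_T\le C\,T^{\frac{s'+2d}{2s'+2d}}\log^3T .
\]
Conversely, for every $s\ge1$, $T\ge C$ and $p\ge T^{d/(2s+2d)}$, we have $R_T^*(p)\ge C^{-1}T^{\frac{s+2d}{2s+2d}}$. The two bounds match up to logarithms when $s\ge d$.
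\end{theorem}

\textbf{Comparison with existing works.}
The single-patch exponent $1-s/(2s+d)$ and the tangent-kernel exponent $1-1/(2d)$ of \citet{kkb} both differ from one by an inverse polynomial in $d$. By Theorem \ref{thm:main}, the difference for smooth CNNs at high resolution is at most $n^{-n}$. Hence the kernel-norm assumption cannot be replaced by Lipschitzness and smoothness of the network. On our instances, no valid bound in terms of $\bar d$ and $\bar S$ is better than linear before the horizon $2^{n^n}$, whichever kernel defines them.

The lower bounds of \citet{ksu} and \citet{dong}, applied to a receptive field, are singly exponential in $d$. Theorem \ref{thm:needle} shows that the eluder dimension \citep{russo} of $\cF_s$ at a constant scale is doubly exponential. The same then holds for the distributional eluder dimension \citep{jin} of the $s$-smooth functions on $[0,1]^d$, taken over all distributions.

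For $s>d/2$, a Sobolev embedding and the bound of \citet{whitehouse} give any exponent above $\frac12+\frac d{2s+d}$. Theorem \ref{thm:smooth} improves this to $\frac12+\frac d{2s'+2d}$. For $s\ge d$, this is the single-patch exponent in dimension $2d$.

\section{Equality Testing and Main Proof}

\textbf{An exact test with small scores}.
The first lemma verifies the construction of Section 4.

\begin{lemma}\label{lem:test}
For all $i,l\in[k]$, $\mathbb E_{a\sim\mu_l}\theta_i(a)=\one\{i=l\}$. There are at most $Q^{n+1}$ point symbols, and $|\theta_i|\le2$ on them. There are at most $Q_j^{4n-1}$ line symbols of level $j$, and $|\theta_i|\le4Q_j^{-1/2}\le2$ on them.
\end{lemma}

The second lemma turns symbols into images, taking the overlap of windows into account. Put $J=\lfloor w/(2r)\rfloor^2$, so that $J\ge4$ and $J\ge p/(16r^2)$.

\begin{lemma}\label{lem:render}
Let $\Sigma$ be a finite set with radii $\rho_a\in(0,1/10]$ such that $\sum_{a\in\Sigma}(50\rho_a/\sqrt d)^d\le1$. One can assign an image $\bx(W)$ to every word $W$ of at most $J$ symbols so that the following holds. For every $\theta:\Sigma\to\mathbb R$ with $|\theta(a)|\le\kappa_s\rho_a^s$, there is an $s$-smooth $g\in C^\infty(\mathbb R^d)$ with
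\[
f_g(\bx(W))=\frac{r^2}p\sum_{a\in W}\theta(a)\quad\text{for all }W,
\]
where symbols are counted with multiplicity.
\end{lemma}

\textbf{Proof of Theorem \ref{thm:needle}}.
Let $Q$ be the least power of two with $Q\ge4n^4k^{n^{-n}}$. Then $k\le Q^{n^n}$, so Lemma \ref{lem:test} applies.

\emph{Step 1: finite words.}
Let $J'=\lfloor J/2\rfloor\ge p/(48r^2)$. For each $l$, draw $J'$ independent symbols from $\mu_l$. Write the average of $\theta_i$ over them as $\one\{i=l\}+\eta_{il}$. By Hoeffding's inequality, $\mathbb P(|\eta_{il}|>t)\le2\exp(-J't^2/8)$. A union bound over the $k^2$ pairs gives an outcome with
\[
|\eta_{il}|\le\min\big\{3,\;6\sqrt{\log k/J'}\big\}\quad\text{for all }i,l.
\]
Introduce $k$ new \emph{name symbols} $\nu_1,\dots,\nu_k$, and set $\theta_i(\nu_l)=-\eta_{il}$. Let $W_l$ consist of the $J'$ samples from $\mu_l$ and $J'$ copies of $\nu_l$. Then
\begin{equation}\label{eq:word}
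\sum_{a\in W_l}\theta_i(a)=J'\cdot\one\{i=l\}.
\end{equation}

\emph{Step 2: radii.}
Let $\Sigma$ be the set of symbols that occur in these words. Give point symbols, line symbols of level $j$, and names the radii
\[
\rho_{\rm pt}=\min\Big\{\frac1{10},\frac{\sqrt d}{50}(4Q^{n+1})^{-1/d}\Big\},\quad
\rho_j=\frac{Q_j^{-1/(2s)}}{50},\quad
\rho_{\rm nm}=\min\Big\{\frac1{10},\frac{\sqrt d}{50}(4k)^{-1/d}\Big\}.
\]
Since $4n\le d/(2s)$ and $Q\ge4$,
\[
\sum_a\Big(\frac{50\rho_a}{\sqrt d}\Big)^d\le\frac14+\sum_{j\ge0}Q_j^{4n-1-d/(2s)}+\frac14\le\frac12+\sum_{j\ge0}Q_j^{-1}\le1 .
\]

\emph{Step 3: smoothness.}
We bound $|\theta_i(a)|\rho_a^{-s}$ for each kind of symbol. For line symbols it is at most $4\cdot50^s$, uniformly in the level. For point symbols, $s(n+1)/d\le1/8$ and $Q\le8n^4k^{n^{-n}}$ give
\[
2\rho_{\rm pt}^{-s}\le C_s\max\{1,\;Q^{1/8}d^{-s/2}\}\le C_sk^{n^{-n}}.
\]
For names, $r\le\sqrt d$ gives
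\[
|\eta_{il}|\rho_{\rm nm}^{-s}\le C_s\max\{1,\;|\eta_{il}|k^{s/d}d^{-s/2}\}\le C_s\max\big\{1,\;k^{s/d}\sqrt{\log k/p}\big\}.
\]
So Lemma \ref{lem:render} applies to every $\theta_i/\Lambda$, where $\Lambda=C_s\max\{k^{n^{-n}},k^{s/d}\sqrt{\log k/p}\}$. Let $g_i$ be one half of the resulting patch function, and put $\bx_l=\bx(W_l)$. By \eqref{eq:word}, $f_{g_i}(\bx_l)=\eps\cdot\one\{i=l\}$ with $\eps=r^2J'/(2p\Lambda)\ge1/(96\Lambda)$.

\emph{Step 4: networks.}
If $\sigma\in C^s(\mathbb R)$ is not a polynomial, one-hidden-layer networks approximate any $C^s$ function, together with its derivatives of order at most $s$, uniformly on compact sets \citep[Theorem 4.1]{pinkus}. Take such approximations $\tilde g_i$ of $g_i$, and let $M_{il}=f_{\tilde g_i}(\bx_l)$. As the error tends to zero, $M\to\eps I$. The networks $\sum_{i'}(\eps M^{-1})_{ii'}\tilde g_{i'}$ then have reward matrix exactly $\eps I$, and they converge to $g_i$ in $C^s$. Since $2g_i$ is $s$-smooth, they are eventually $s$-smooth. \qed

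\medskip
\textbf{Proof of Theorem \ref{thm:main}}.
For (1), apply Theorem \ref{thm:needle} with $k=2T$, and draw $i\in[k]$ uniformly. Fix the noise, if any, and the learner's random bits. When the reward is zero, the learner plays at most $T$ distinct images. With probability at least $1/2$, the image $\bx_i$ is not among them. In that case the run under $f_i$ is identical, and it loses $\eps$ in every round. So $R_T\ge\eps T/2$ for some $i$.

For the lower bound in (2), take $T=2^{n^n}$ and $p$ large in (1). This gives $R_T^*(p)\ge\kappa_sT/2$. Hence $T^*(\eps)>2^{n^n}$ for every $\eps<\kappa_s/2$.

For the upper bound, put $\delta=\eps/11$. Divide $[0,1]^d$ into $N=\lceil\sqrt d/\delta\rceil^d$ cubes of diameter at most $\delta$. The \emph{type} of an image records the fraction of its windows in each cube, rounded down to a multiple of $\delta/N$. There are at most $M=(1+N/\delta)^N$ types. Two images of the same type have rewards within $3\delta$.

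Let $m=\lceil2\delta^{-2}\log(2M/\delta)\rceil$. If some offered image has a type played fewer than $m$ times, play it. Otherwise, play an image whose type has the largest average over its first $m$ observations. With probability at least $1-\delta$, the noise in all these averages is at most $\delta$. Each round of the second kind then loses at most $8\delta$. So $R_T\le2Mm+10\delta T$, and $T^*(\eps)\le\lceil2Mm/\delta\rceil$. Taking two logarithms gives the claim. \qed

\medskip
If every arm is a single patch, the same argument needs only $N$ types. The exploration time is then $\exp(\cO(d\log d))$.

\textbf{Chaining for smoother rewards}.
Now let $s>d/2$ and $T\ge2$. Let $L$ be the least integer with $2^{L(2s'+2d)}\ge T$.

\begin{lemma}\label{lem:part}
There is a map $\Phi$ from images to a Hilbert space, with $\|\Phi\|\le C$, such that every $f\in\cF_s$ equals $\langle\vartheta,\Phi(\cdot)\rangle$ for some $\|\vartheta\|\le1$. There are also nested partitions $\cP_0,\dots,\cP_{L+1}$ with $|\cP_0|=1$, and a number $\rho=C2^{-Ls'}\log T$, such that for $0\le j\le L$:

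(1) $\log|\cP_{j+1}|\le C2^{jd}\log T$;

(2) there is a subspace of dimension $N_j\le C2^{(2L-j)d}$ that is within distance $\rho$ of $\Phi(\bx)-\Phi(\bx')$ whenever $\bx$ and $\bx'$ share a cell of $\cP_j$;

(3) $\|\Phi(\bx)-\Phi(\bx')\|\le\rho$ whenever $\bx$ and $\bx'$ share a cell of $\cP_{L+1}$.
\end{lemma}

\begin{lemma}\label{lem:alg}
Suppose $\rho\le1/4$, and let $E$ be the largest integer with $2^{-E}\ge2\rho$. With the inputs of Lemma \ref{lem:part}, Algorithm \ref{alg} satisfies
\[
R_T\le C(L+1)\Big(T\rho+\frac{\log T}{\rho}\sum_{j=0}^L\lambda_jN_j\Big)+2 .
\]
\end{lemma}

\textbf{Proof of Theorem \ref{thm:smooth}}.
If $\rho>1/4$, the algorithm may play arbitrarily, since $R_T\le2T\le8T\rho$. Otherwise, we have $L,E\le C\log T$. Lemma \ref{lem:part} then gives $\lambda_jN_j\le C2^{2Ld}\log T$ for every $j$. In both cases, using Lemma \ref{lem:alg} in the second,
\[
R_T\le C\big(T2^{-Ls'}+2^{L(s'+2d)}\big)\log^3T .
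\]
The choice of $L$ gives the upper bound.

For the lower bound, let $m=\lfloor c_0T^{d/(2s+2d)}\rfloor$, where $c_0=c_0(s,d)>0$ is small. Then $1\le m\le J$. Apply Lemma \ref{lem:render} to $\Sigma=[m]\times\{\pm1\}$, with all radii equal to $(2m)^{-1/d}/50$. For $a\in\{\pm1\}^m$, let the word $W_a$ contain each symbol $(i,a_i)$ exactly $\lfloor J/m\rfloor$ times. For $b\in\{\pm1\}^m$, put $\theta(i,\pm1)=\pm hb_i$. The reward of $\bx(W_a)$ is then $\Delta\langle a,b\rangle$, where
\[
\Delta=hr^2\lfloor J/m\rfloor/p\ge h/(32m).
\]
The lemma allows every $h\le C^{-1}m^{-s/d}$. For small $c_0$ we can therefore take $\Delta=T^{-1/2}$.

A linear bandit on $[-1,1]^m$, with standard Gaussian noise and parameter in $\{\pm T^{-1/2}\}^m$, has minimax regret at least $e^{-2}m\sqrt T/8$ \citep[Theorem 24.1]{ls}. Restricting the learner to the vertices does not change the optimal reward, so the bound applies here. \qed

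\section{Conclusion}

Weight sharing reduces the estimation of a smooth convolutional reward to a problem on one patch. It does not do the same for exploration, whose cost is doubly exponential in the dimension of the receptive field.

The lower bound is a worst-case statement. It uses synthetic textures, about as many images as rounds, a resolution that is a small power of $T$, and networks with no limit on the number of channels. Our bounds match for constant accuracy as $d$ grows, and for growing $T$ when $s\ge d$. We have not determined the exponent of $T$ for fixed $s<d$. For fixed $s\le d/2$, we do not know whether any bound $\cO(T^{1-\alpha})$ with $\alpha>0$ holds uniformly in the resolution.

\begin{thebibliography}{99}\small
\bibitem[Auer(2002)]{auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem[Babai et al.(1991)]{bfl} L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Computational Complexity}, 1991.
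\bibitem[Ban and He(2021)]{ban} Y. Ban and J. He. Convolutional neural bandit for visual-aware recommendation. arXiv:2107.07438, 2021.
\bibitem[Contal et al.(2015)]{contal} E. Contal, C. Malherbe, and N. Vayatis. Optimization for Gaussian processes via chaining. arXiv:1510.05576, 2015.
\bibitem[Dong et al.(2021)]{dong} K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. \emph{NeurIPS}, 2021.
\bibitem[Du et al.(2020)]{du} S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem[Greenewald et al.(2017)]{greenewald} K. Greenewald, A. Tewari, S. Murphy, and P. Klasnja. Action centered contextual bandits. \emph{NeurIPS}, 2017.
\bibitem[Jin et al.(2021)]{jin} C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. \emph{NeurIPS}, 2021.
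\bibitem[Kassraie and Krause(2022)]{kk} P. Kassraie and A. Krause. Neural contextual bandits without regret. \emph{AISTATS}, 2022.
\bibitem[Kassraie et al.(2022)]{kkb} P. Kassraie, A. Krause, and I. Bogunovic. Graph neural network bandits. \emph{NeurIPS}, 2022.
\bibitem[Katz-Samuels et al.(2020)]{katz} J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. \emph{NeurIPS}, 2020.
\bibitem[Kleinberg et al.(2008)]{ksu} R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. \emph{STOC}, 2008.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lattimore et al.(2020)]{lsw} T. Lattimore, C. Szepesv\'ari, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
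\bibitem[Li et al.(2021)]{lza} Z. Li, Y. Zhang, and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? \emph{ICLR}, 2021.
\bibitem[Liu et al.(2021)]{liu} Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: Generalization to H\"older space. \emph{AISTATS}, 2021.
\bibitem[Ma and Scarlett(2026)]{ma} C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
\bibitem[Misiakiewicz and Mei(2022)]{mm} T. Misiakiewicz and S. Mei. Learning with convolution and pooling operations in kernel methods. \emph{NeurIPS}, 2022.
\bibitem[Pinkus(1999)]{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 1999.
\bibitem[Pisier(1981)]{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
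\bibitem[Rhee and Glynn(2015)]{rhee} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 2015.
\bibitem[Russo and Van Roy(2013)]{russo} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Schwartz(1980)]{schwartz} J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{JACM}, 1980.
\bibitem[Valko et al.(2013)]{valko} M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. \emph{UAI}, 2013.
\bibitem[Whitehouse et al.(2023)]{whitehouse} J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. \emph{NeurIPS}, 2023.
\bibitem[Zhou et al.(2020)]{zhou} D. Zhou, L. Li, and Q. Gu. Neural contextual bandits with UCB-based exploration. \emph{ICML}, 2020.
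\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:test}}

Put $F=F_i-F_l$. For $0\le u\le n$, let $P_{j,u}$ be the fraction of $K_{j+1}^u\times K_j^{n-u}$ on which $F$ vanishes. Note that $P_{j,n}=P_{j+1,0}$.

The point symbols contribute $P_{0,0}$ to the mean score. The pair $(j,u)$ is drawn with probability $2^{-j-2}/n$, so its line symbols contribute
\[
\mathbb E_y\big[Z_{j+1}(F|_{u,y})-Z_j(F|_{u,y})\big]=P_{j,u}-P_{j,u-1}.
\]
The sum of all contributions telescopes to $\lim_{j\to\infty}P_{j,0}$. If $i=l$, then $P_{j,0}=1$ for all $j$. If $i\ne l$, then $F$ is a nonzero polynomial of total degree less than $n^2$. The Schwartz--Zippel lemma gives $P_{j,0}\le n^2/Q_j\to0$.

The claims about point symbols are immediate. A line symbol of level $j$ is specified by $u$ and $2n-1$ elements of $K_{j+1}$. So there are at most $nQ_j^{4n-2}\le Q_j^{4n-1}$ of them.

If $H=0$, both fractions in the score equal one and the score is zero. Otherwise $H$ has fewer than $n$ roots, so both fractions lie in $[0,n/Q_j]$. Hence
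\[
|\theta_i|\le\frac{2^{j+2}n^2}{Q_j}\le\frac{4\cdot2^jQ^{1/2}}{Q_j}\le4Q_j^{-1/2}.
\]
The last step uses $4^j\le Q^{2^j-1}$, which holds because $Q\ge4$. In particular the scores are bounded, so the sum above converges absolutely. \qed

\section{Proof of Lemma \ref{lem:render}}

\emph{Patches.}
Let $B\subset[0,1]^d$ be the box in which the first channel of the top-left pixel lies in $[1/5,2/5]$ and all other entries lie in $[3/5,4/5]$. Go through the symbols in order of nonincreasing radius. Choose each $z_a\in B$ at distance at least $2\rho_{a'}$ from every earlier $z_{a'}$. This is possible because the unit ball has volume at most $(2\pi e/d)^{d/2}<(5/\sqrt d)^d$, so the excluded volume is less than
\[
\sum_a(10\rho_a/\sqrt d)^d\le5^{-d}=\operatorname{vol}(B).
\]

Let $\tau$ range over the $r^2$ cyclic shifts of a window. The open balls with center $\tau z_a$ and radius $\rho_a$ are pairwise disjoint. For equal shifts, this follows from the choice of the $z_a$. For different shifts, the single entry in $[1/5,2/5]$ is in different places, so the centers are at least $1/5$ apart. Also, no point with a zero entry lies in any of these balls.

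\emph{The patch function.}
Fix $\beta\in C^\infty(\mathbb R)$ with $\beta(0)=1$ and $\beta=0$ on $[1/2,\infty)$. Define
\[
g(z)=\sum_{a}\sum_\tau\theta(a)\,\beta\big(\|z-\tau z_a\|^2/\rho_a^2\big).
\]
For a unit vector $v$, we have $\|z+tv\|^2=\|z\|^2+2t\langle z,v\rangle+t^2$. So the directional derivatives of $\beta(\|z\|^2)$ of order at most $s$ are bounded by a constant $C_s$ that does not depend on $d$. The summands of $g$ have disjoint supports, and $\rho_a\le1$. Thus $|\partial_v^jg|\le C_s\max_a|\theta(a)|\rho_a^{-s}$ for $j\le s$. This is at most one when $\kappa_s=1/C_s$.

\emph{Images.}
Take a grid of $J$ disjoint $2r\times2r$ blocks in the image, and assign one block to each entry $a$ of $W$. Fill the top-left $(2r-1)\times(2r-1)$ square of that block with the periodic extension of $z_a$. Set all other pixels to zero.

Each filled square contains $r^2$ windows. All of them are cyclic shifts of $z_a$, so $g$ equals $\theta(a)$ on them. Filled squares are separated by zero rows and columns. Therefore every other window has a zero entry, and $g$ vanishes on it. Summing over windows proves the formula. \qed

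\section{Proof of Lemma \ref{lem:part}}

\emph{Features.}
For $i\ge0$, partition $[0,1]^d$ into dyadic cubes $D$ of side $2^{-i}$, with lower corners $z_D$. Let $\varphi_i(z)$ have the coordinates
\[
\one\{z\in D\}\,\big(2^i(z-z_D)\big)^\alpha,
\]
indexed by the cubes $D$ and the multi-indices $|\alpha|<s$. It has dimension at most $C2^{id}$ and norm at most $C$.

For an $s$-smooth $g$, let $g_i$ equal on each $D$ the Taylor polynomial of $g$ of degree $s-1$ at $z_D$. Put $g_{-1}=0$. Then $|g-g_i|\le C2^{-is}$. All norms on polynomials of degree less than $s$ are equivalent. Hence $g_i-g_{i-1}=\langle b_i,\varphi_i\rangle$ with $\|b_i\|_\infty\le C2^{-is}$, and so $\|b_i\|\le C2^{-i(s-d/2)}$.

Put $\omega_i=(i+1)2^{-i(s-d/2)}$, $\varphi=(C_0\omega_i\varphi_i)_{i\ge0}$ and $\vartheta=(b_i/(C_0\omega_i))_{i\ge0}$. For a large enough $C_0=C_0(s,d)$, we have $g=\langle\vartheta,\varphi\rangle$, $\|\vartheta\|\le1$ and $\|\varphi\|\le C$. Define $\Phi(\bx)=p^{-1}\sum_u\varphi(\bx_{[u]})$.

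The blocks of $\varphi(z)$ with index above $i$ have total norm at most $C\omega_i$. Since $s-d/2\ge1/2$, points $z,z'$ in the same cube of side $2^{-i}$ satisfy
\[
\|\varphi(z)-\varphi(z')\|\le C\sum_{i'\le i}\omega_{i'}2^{i'-i}+C\omega_i\le C2^{-i/4}.
\]
Put $\delta=2^{-Ls'}$. It follows that $\varphi([0,1]^d)$ has a $\delta$-net with at most $T^C$ points.

\emph{Partitions.}
For $0\le j\le L$, let $\Pi_j$ be the projection onto the blocks with index at most $2L-j$. Its rank $N_j$ is at most $C2^{(2L-j)d}$. The vector $(I-\Pi_j)\Phi(\bx)$ is an average of vectors of norm at most $C\omega_{2L-j}$. The mean of $2^{jd}$ independent samples from these vectors has root mean square error at most
\begin{equation}\label{eq:maurey}
C\omega_{2L-j}2^{-jd/2}\le C(2L+1)\,2^{-Ls-(L-j)(s-d)}\le C\delta\log T .
\end{equation}
So there are $2^{jd}$ net points whose mean, after applying $I-\Pi_j$, is within $C\delta\log T$ of $(I-\Pi_j)\Phi(\bx)$.

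For $1\le j\le L$, fix such a tuple for every image, and let $\cQ_j$ group the images by their tuples. Then $\log|\cQ_j|\le C2^{jd}\log T$. Images in the same cell satisfy
\[
\|(I-\Pi_j)(\Phi(\bx)-\Phi(\bx'))\|\le C\delta\log T.
\]
For $j=0$, this holds for all pairs of images by \eqref{eq:maurey}, so we let $\cQ_0$ have one cell.

Finally, divide the ball of radius $C$ in the range of $\Pi_L$ into sets of diameter at most $\delta$. Let $\cQ_{L+1}$ group the images by the set that contains $\Pi_L\Phi(\bx)$. A volume bound allows $\log|\cQ_{L+1}|\le C2^{Ld}\log T$.

Let $\cP_j$ be the common refinement of $\cQ_0,\dots,\cQ_j$. Summing a geometric series gives (1). The range of $\Pi_j$ gives (2). The partitions $\cQ_L$ and $\cQ_{L+1}$ together give (3). \qed

\section{Proof of Lemma \ref{lem:alg}}

\emph{Independence.}
Attach an independent sign and noise variable to every pair $(t,e)$, to be used if round $t$ stops at level $e$. This does not change the law of the process. The test at level $e$ uses the stored links of that level but not their rewards. By induction on $e$ and $t$, the variables of the levels below $e$ therefore determine which rounds reach level $e$, their candidate sets, and the links stored at level $e$ together with their endpoints. Condition on those variables.

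Let $v'$ be a stored link, and let $\bar f\in[-1,1]$ be the mean reward of its two endpoints. Then
\[
\zeta y_t=\langle\vartheta,v'\rangle+\zeta(\bar f+\xi_t).
\]
The last terms are independent, centered, and sub-Gaussian with variance proxy $2$.

\emph{Confidence bounds.}
Let $v=v_j(\bx)$ be a link examined at level $e$ in round $t$, and write $V=V_{e,j}$ and $S=S_{e,j}$. The bias of $\langle V^{-1}S,v\rangle$ has size $\lambda_j|\langle v,V^{-1}\vartheta\rangle|\le\sqrt{\lambda_j}\|v\|_{V^{-1}}$. Its noise has variance proxy $2\sum_{v'}\langle v,V^{-1}v'\rangle^2\le2\|v\|_{V^{-1}}^2$. So, except with probability $2\exp(-\lambda_j)$,
\[
|\langle V^{-1}S-\vartheta,v\rangle|\le3\sqrt{\lambda_j}\,\|v\|_{V^{-1}} .
\]
The partitions are nested, so there are at most $|\cP_{j+1}|$ links for each triple $(t,e,j)$. By the choice of $\lambda_j$, all these bounds hold with probability at least $1-1/T$. The complementary event adds at most $2$ to the regret.

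\emph{Elimination.}
Suppose that all the bounds hold, and put $\Delta_e=7(L+1)2^{-e}$. We have $2\sum_j\langle\vartheta,v_j(\bx)\rangle=f(\pi_{L+1}\bx)-f(\pi_0\bx)$. If no link triggers the test at level $e$, Lemma \ref{lem:part}(3) gives
\[
|\hat f(\bx)-f(\bx)+f(\pi_0\bx)|\le6(L+1)2^{-e}+\rho\le\Delta_e .
\]
The root $\pi_0\bx$ is the same for all candidates. So an optimal arm survives, and every survivor is within $4\Delta_e$ of optimal. A round that stops at level $e$ therefore loses at most $4\Delta_{e-1}$. This includes $e=1$, since $4\Delta_0\ge2$. A round that passes all levels loses at most $4\Delta_E\le112(L+1)\rho$.

\emph{Counting.}
Suppose that $m$ links are stored in $V_{e,j}$, and let $G$ be their Gram matrix. Each link had $\|v\|_{V^{-1}}^2>4^{-e}/\lambda_j$ when it was stored, and $\lambda_j\ge1$. The matrix determinant lemma gives
\[
\log\det(I+G/\lambda_j)\ge m\log(1+4^{-e}/\lambda_j)\ge m4^{-e}/(2\lambda_j).
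\]
Both endpoints of each link share a cell of $\cP_j$. Split each link into its components along and orthogonal to the subspace of Lemma \ref{lem:part}(2). Then $G=G_1+G_2$, where $G_1$ and $G_2$ are positive semidefinite, $\operatorname{rank}G_1\le N_j$, $\|G_1\|\le CT$, and $\operatorname{tr}G_2\le m\rho^2\le m4^{-e}/4$. By concavity of $\log\det$,
\[
\log\det(I+G/\lambda_j)\le\log\det(I+G_1/\lambda_j)+\frac{\operatorname{tr}G_2}{\lambda_j}\le N_j\log(1+CT)+\frac{m4^{-e}}{4\lambda_j}.
\]
Hence $m\le4^{e+1}\lambda_jN_j\log(1+CT)$.

Multiply this bound by $4\Delta_{e-1}$, sum over $e\le E$ and $j\le L$, and use $2^E\le1/(2\rho)$. Adding the rounds that pass all levels proves the lemma. \qed

\end{document}
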